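# One Parent per Sample: The Limiting Neyman–Pearson Trade-off for Moderately Sparse Random Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyman–Pearson causal discovery, introduced by Shaska and Mitra, asks for the smallest false negative rate compatible with a false positive tolerance $\epsilon$. This paper finds the limit of that rate for linear Gaussian models on a random directed acyclic graph with $d$ vertices, unknown causal order and edge probability $p$, where $\log^3 d/d\ll p\ll 1/\log^2 d$. The edge weights are independent and bounded away from zero and infinity, with a symmetric density of bounded variation. With $n\sim\gamma pd$ samples, the optimal false negative rate tends to $[(1-\gamma)_+^2-\epsilon]_+$. The reason is a sharp horizon at distance $n/p$ in the causal order. Almost all pairs beyond it cannot be tested better than by guessing, even when the order is known. Almost all edges within it are found and oriented by a subexponential-time algorithm, with no false edge with high probability. We also evaluate the Rényi-divergence converse of Shaska and Mitra in this regime. For $\gamma<1$ and any fixed Rényi order in $(0,1)$, its leading term is half the true one.

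## I. Introduction

An edge reported in a gene network or a wireless topology is often tested by a costly experiment, so a false edge and a missed edge have different prices. Shaska and Mitra [1] model this with the aggregated error rates of [2], [3]: they minimize the false negative rate under a constraint on the false positive rate. They show that a likelihood ratio test on each pair of vertices is optimal, bound its performance through Rényi divergences, and propose a detector called $\epsilon$-CUT. In their small examples, the optimal detector is far ahead of existing algorithms. However, both that detector and the bounds involve mixtures over all graphs, so they do not tell us how well one can do on a large graph.

Related work leaves this question open. Kang and Hajek [3] give converse bounds for random dynamic networks and report a substantial gap to the algorithms they test. Lungu et al. [4] study posterior concentration for a fixed number of vertices and show that Bayesian edge detection is optimal in the framework of [1]. Jahn et al. [5] control a false discovery rate under a weak faithfulness condition. The equal-variance model is identifiable [6], and the worst-case sample complexity of recovering it exactly is studied in [7], [8].

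We answer the question for the family of priors used in the experiments of [1], over a range of densities that includes every $p=d^{-a}$ with $0<a<1$. Under the assumptions of Section II, we obtain three results.

1. The optimal false negative rate tends to $[(1-\gamma)_+^2-\epsilon]_+$ when $n\sim\gamma pd$. The lower bound holds for all detectors, including those given the causal order.
2. An algorithm, HORIZON, comes arbitrarily close to this limit. Roughly, it finds the $n$ most recent parents of each vertex.
3. For $\gamma<1$ and a fixed Rényi order in $(0,1)$, the converse bound of [1] tends to $\frac12(1-\gamma)^2-\epsilon$.

Section II sets up the problem. Section III states the limits, and Section IV gives the algorithm. Section V compares the results with earlier work and credits the ideas we borrow. Section VI concludes, and the Appendix contains the proofs.

## II. Problem Formulation

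Number the vertices $1,\dots,d$ in causal order. The weight matrix $A$ is strictly lower triangular, and $\mathcal Z(k)=\{i:A_{ki}\ne0\}$ is the parent set of $k$. The $n$ measurements of vertex $k$ form the row $x_k$ of a matrix $X\in\mathbb R^{d\times n}$ satisfying
$$X=AX+W .$$
The entries of $W$ are independent $N(0,\sigma^2)$ variables, independent of $A$. As in [1], $\sigma$ is known, and we scale it to $1$. A detector sees the rows of $X$ after a uniformly random relabelling.

### A. Graph Prior

The entries $A_{ki}$, $i<k$, are independent with law $(1-p)\delta_0+p\mu$. The fixed law $\mu$ has a symmetric density of bounded variation, supported in $\{\beta\le|a|\le B\}$, where $0<\beta\le1\le B$. The choice in [1], uniform on $[-5,-0.5]\cup[0.5,5]$, is of this kind.

Put $K=pd$, which is asymptotically the largest in-degree. **Every result below assumes this prior, $d\to\infty$, and**
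$$\frac{K}{\log^3 d}\to\infty,\qquad p\log^2d\to0,\qquad \frac nK\to\gamma\in(0,\infty). \tag{1}$$

### B. Error Metrics

A detector, possibly randomized, declares each pair of distinct vertices adjacent or not. Its error rates are
$$\epsilon^+=\frac{\mathbb E\,\#\{\text{non-adjacent pairs declared adjacent}\}}{(1-p)\binom d2},\qquad
\epsilon^-=\frac{\mathbb E\,\#\{\text{adjacent pairs missed}\}}{p\binom d2}.$$
For $0<\epsilon<1$, the value of the problem posed in [1] is
$$\epsilon^-_*(\epsilon)=\inf\{\epsilon^-:\ \epsilon^+\le\epsilon\}.$$

### C. Definitions

Write $a_+=\max(a,0)$, and define
$$H=\lfloor n/p\rfloor,\qquad u=(1-\gamma)_+^2 .$$
We call $H$ the *horizon*. The fraction of pairs $i<k$ with $k-i\ge H$ tends to $u$.

We fix an accuracy parameter $0<\delta<\min(1,\gamma)/30$ and put $\Delta=\lceil\delta d\rceil$. Inequalities are asserted for large $d$; in particular, $H>27\Delta$. Intervals are sets of integers, and "whp" means with probability tending to one.

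## III. Fundamental Limits

**Theorem 1.** *For every fixed $0<\epsilon<1$,*
$$\lim_{d\to\infty}\epsilon^-_*(\epsilon)=\big[(1-\gamma)_+^2-\epsilon\big]_+ .$$

The upper bound follows from Theorem 2 below by letting $\delta\to0$. The lower bound is the next proposition. Let $v_{i,k}$ be the total variation distance between the laws of $X$, with its rows in the true order, given $A_{ki}=0$ and given $A_{ki}\ne0$.

**Proposition 1.** *We have $\sum_{k-i\ge H}v_{i,k}=o(d^2)$. Consequently, every detector satisfies $\epsilon^++\epsilon^-\ge u-o(1)$, even if it is given the causal order.*

*Proof.* See Appendix E. ∎

We can now evaluate the converse of [1]. Let $P$ and $Q$ be the laws of the relabelled data when a given pair of labels is non-adjacent and adjacent, respectively. Let $D_\lambda$ be the Rényi divergence of $P$ from $Q$. Let $D'_\lambda$ and $D''_\lambda$ be the mean and variance of $\log(dP/dQ)$ under the law proportional to $dP^\lambda dQ^{1-\lambda}$. All pairs of labels are equivalent, so [1, Proposition 2] reads
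$$\epsilon^-_*(\epsilon)\ge\tfrac12e^{-(1-\lambda)D_\lambda-\lambda D_\lambda'-\lambda\sqrt{2D_\lambda''}}-\epsilon\, e^{-D_\lambda'+(1-2\lambda)\sqrt{2D_\lambda''}}. \tag{2}$$

**Corollary 1.** *Let $\gamma<1$ and fix $0<\lambda<1$. Then $e^{-(1-\lambda)D_\lambda}\to u$, $D'_\lambda\to0$ and $D''_\lambda\to0$. Hence the right side of (2) tends to $u/2-\epsilon$.*

*Proof.* See Appendix F. ∎

Three consequences are worth recording.

1. The optimal rate is nonincreasing in $n$. So for fixed $\epsilon,\epsilon'>0$ with $\epsilon+\epsilon'<1$, the least sample size allowing $\epsilon^+\le\epsilon$ and $\epsilon^-\le\epsilon'$ is
$$n=\big(1-\sqrt{\epsilon+\epsilon'}+o(1)\big)\,pd .$$
2. The two tolerances enter only through their sum. In the limit, an edge indicator is seen through an erasure channel with erasure probability $u$.
3. To first order, neither the unknown order nor the search for parents costs any samples. In particular, there is no logarithmic factor.

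## IV. HORIZON

A simplified picture explains the horizon. Suppose that the parents of $k$ point in unrelated directions in $\mathbb R^n$, and that each is much longer than the one before. The most recent parents can then be peeled off one at a time, and each uses up one dimension. Once $n$ of them span the space, an older parent can be imitated by a minute change in their weights. Those weights have a density, so the change goes unnoticed. The last $n$ parents occupy about $n/p$ positions.

This picture is not a proof, because the vectors $x_i$ are strongly dependent. Indeed, each row of $I-A$ is a sparse approximate linear relation among them. Our main lemma shows that, within the horizon, these rows account for all such relations.

> **Algorithm 1: HORIZON.** The inputs are the data and $p,\beta,B,\epsilon,\delta$.
>
> 1. Sort the vertices by increasing $\|x_k\|_2$, and let $r(k)$ be the rank of $k$.
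> 2. For each $k$, form the list $\mathcal L(k)$ of all vertex sets $\mathcal C\not\ni k$ such that:
>    - (a) $r(i)\le r(k)+2\Delta$ for all $i\in\mathcal C$;
>    - (b) every interval $J$ contains the ranks of at most $p(|J|+3\Delta)$ members of $\mathcal C$;
>    - (c) $\|x_k-\sum_{i\in\mathcal C}a_ix_i\|_\infty\le d$ for some coefficients with $\beta\le|a_i|\le B$.
> 3. Let $\hat{\mathcal Z}(k)$ be the intersection of the sets in $\mathcal L(k)$, or $\emptyset$ if the list is empty. Whenever $i\in\hat{\mathcal Z}(k)$, delete from $\mathcal L(i)$ all sets containing $k$. Update the intersections and repeat until nothing changes.
> 4. Output the edge $i\to k$ for every $i\in\hat{\mathcal Z}(k)$.
> 5. Call a pair *resolved* if its ranks both exceed $12\Delta$ and differ by less than $H-25\Delta$. Put $\bar u=(1-n/K)_+^2+81\delta$. In addition to the output of step 4, declare each unresolved pair adjacent with probability $\rho=\min(1,\epsilon/\bar u)$.

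The analysis rests on two lemmas, proved in Appendices B and C.

**Lemma 1.** *Whp, $|r(k)-k|\le\Delta$ for all $k$.*

**Lemma 2.** *Whp, the following holds for all $0\le j\le d-11\Delta$ and all $c\in\mathbb R^d$. Let $F$ be the support of $c$, and suppose that*
$$|F|\le2K,\qquad |F\cap(j,d]|\le n-2p\Delta,\qquad \|c\|_\infty\le d,\qquad\|X^\top c\|_\infty\le d. \tag{3}$$
*Then there are a set $T\subset(j+11\Delta,d]$ and real numbers $z_l$ such that*
$$|T|\le\frac{|F\cap(j+\Delta,j+11\Delta]|}{8p\Delta},\qquad
\Big|c_i-\sum_{l\in T}z_l(I-A)_{li}\Big|\le d^{-3}\ \text{ for all } i>j+11\Delta .$$

**Theorem 2.** *Whp, every edge output in step 4 is a true edge with the correct direction, and step 4 outputs every true edge $i\to k$ with*
$$i>t_k:=\max(11\Delta,\ k-H+23\Delta).$$
*The full algorithm has $\epsilon^+\le\epsilon$ for all large $d$, and $\limsup\epsilon^-\le(u+81\delta-\epsilon)_+$.*

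*Proof sketch.* Write a sparse relation as $c=(I-A)^\top z$. If $z$ has more than about $\log^2d$ non-negligible entries within the horizon, it grows by a large power of $d$ as one moves back through the order. Very small changes in the edge weights and the noise can then cancel both the residual and nearly all old terms of the relation. This leaves an exact dependence among substantially fewer than $n$ vectors in $\mathbb R^n$.

Such dependences define an algebraic set of high codimension, and the random pair $(A,W)$ is unlikely to lie so close to it. Thus $z$ is very sparse, which gives Lemma 2. Condition (b) leaves room for only one row of $I-A$, and step 3 assigns that row to the right vertex. Appendix D gives the details.

### A. Complexity Analysis

Condition (b) implies $|\mathcal C|\le2K$. Once the signs of the coefficients are fixed, condition (c) is a linear program. There are at most $(e/p)^{2K}$ signed sets per vertex, and step 3 takes time polynomial in the total size of the lists. Counting each linear program as polynomial work, the cost is
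$$e^{O(K\log(1/p))}\,\mathrm{poly}(d)=e^{o(d)}.$$
This is quasi-polynomial when $K$ is polylogarithmic. It is not polynomial.

## V. Comparison with Prior Work

### A. $\epsilon$-CUT

The thresholds of $\epsilon$-CUT [1] use chi-squared laws with $n-q$ degrees of freedom for regressor sets of every size $q\le d-2$. As specified, it therefore needs $n\ge d-1$, and its search has size of order $4^d$. By Theorem 1, about $pd$ samples already make both error rates arbitrarily small. However, the false positive guarantee of $\epsilon$-CUT is finite-sample and prior-free, whereas ours is asymptotic and uses the prior.

### B. Exact Recovery

For in-degree $q$ and bounded condition number, Gao, Tai and Aragam [7] obtain the minimax order $q\log(d/q)$. Our graphs do not have bounded condition number, as Appendix B shows.

Daskalakis, Kandiros and Yao [8] remove that assumption. For fixed $\beta$, their upper bound is $O(\tau q\log(d/q))$, where $\tau=1+\max_i\sum_kA_{ki}^2$. On our prior, this is $O(K^2\log(1/p))$. Both papers recover every edge of a worst-case graph. We recover all but an arbitrarily small fraction of the edges of a random graph, and show that the threshold for this task is $K$.

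### C. Sources of the Techniques

Reisach, Seiler and Weichwald [9] observed that variances reveal the causal order in simulated linear models. The threshold $\gamma=1$ parallels the noiseless compression limit of Wu and Verdú [10]. The benefit of widely spread amplitudes in support recovery appears in [11]. In [10] and [11], the measurement matrix is designed or has independent entries, while here the unknown graph generates it.

Lemma 2 is related to the result of Spielman, Wang and Wright [12] that the sparsest vectors in the row space of a sparse random matrix are its rows. Using acyclicity to assign rows to vertices goes back to [13]. Bounding the probability of near-degeneracy by the volume of a tube follows Demmel [14], and we use the estimate of Basu and Lerario [15]. Our converse reveals the other edge indicators, as in [3], and uses a leave-one-out leverage count, as in [16].

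## VI. Conclusions

For random linear Gaussian models with the weights of Section II and densities satisfying (1), we have found the limiting value of Neyman–Pearson causal discovery. Each sample reveals about one more parent of each vertex, starting with the most recent, and no detector can improve on the resulting trade-off. Our results do not cover constant $p$, bounded degree or recovery of every edge. We do not know whether the limit can be attained in polynomial time in this regime.

## Appendix

### A. Definitions and Auxiliary Lemmas

Let $V$ bound the total variation of both the density of $\mu$ and the standard normal density. Then $V$ also bounds these densities. Put
$$D_0=8+2\gamma/\delta,\qquad D=D_0+9+11/\delta .$$

Call $z\in\mathbb R^d$ a *response* if $c=(I-A)^\top z$ has at most $2K$ nonzero entries. Multiples of responses are responses, and
$$z_i=c_i+\sum_{l>i}A_{li}z_l,\qquad X^\top c=W^\top z. \tag{4}$$

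Let $U=(t,d]$. By (4), the restrictions $z_U$ of responses form a union of at most $d^{2K}$ subspaces of dimension at most $2K$. These subspaces depend only on the block $A_{UU}$. On a space of dimension $q$, any $m$ affine functions have at most $(2m+1)^q$ sign patterns. This gives the following fact.

**Counting fact.** *Given $A_{UU}$, any $d^3$ or fewer affine functions of $z_U$ have at most $d^{10K}$ sign patterns as $z$ ranges over responses.*

**Lemma 3.** *Whp, both of the following hold.*

*(i) $\big||\mathcal Z(k)\cap J|-p|J|\big|\le p\Delta$ for all $k$ and all intervals $J\subset[1,k)$.*

*(ii) Any two vertices have at most $6(pK+\log d)$ common parents.*

*Proof.* By Bernstein's inequality, each of the at most $d^3$ statements in (i) fails with probability $e^{-\Omega(\delta^2K)}$. Each count in (ii) is binomial with mean at most $pK$. A binomial variable exceeds $t$ with probability at most $2^{-t}$ when $t$ is at least six times its mean. Union bounds finish the proof. ∎

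**Lemma 4.** *Whp, the following holds. Suppose $\tilde A$ vanishes wherever $A$ does, and all entries of $\tilde A-A$ and $\tilde W-W$ are at most $d^{-D_0}$ in absolute value. Then any $n-p\Delta$ or fewer rows of $\tilde X=(I-\tilde A)^{-1}\tilde W$ are linearly independent.*

*Proof.* We use [15, Theorem 1.1]. Let $Y\subset\mathbb R^N$ have dimension at most $m$ and be the common zero set of finitely many polynomials of degree at most $b$. If $\xi$ is uniform in any Euclidean ball of radius $a$, then
$$\mathbb P(\operatorname{dist}(\xi,Y)\le t)\le4\Big(\frac{4Nbt}{a}\Big)^{N-m}\Big(1+\frac{(4b+1)t}{a}\Big)^m. \tag{5}$$

Condition on the edge set. The nonzero weights and $W$ form a point of $\mathbb R^N$, with $N\le d^2$ and a product density $g$. Fix a nonempty set $F$ of at most $n-p\Delta$ vertices. Let $Y_F$ be the set of points at which the rows $x_i$, $i\in F$, are dependent.

The set $Y_F$ is defined by minors of $X$, which have degree at most $d^2$. The map $(A,W)\mapsto(A,X)$ is polynomial and has a polynomial inverse. Rank-deficient $|F|\times n$ matrices have codimension $n-|F|+1\ge\delta K$, so $Y_F$ has this codimension too.

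Take $t=d^{1-D_0}$ and $a=d^{-2}$. By (5), the $t$-neighbourhood $Y_F^t$ fills at most a fraction $\theta=4e(4d^{7-D_0})^{\delta K}$ of any ball $\mathbb B(y,a)$.

Let $g^*(y)=\sup_{\|x-y\|_\infty\le a}g(x)$. In one dimension, this operation increases the integral by at most $2aV$. Hence $\int g^*\le(1+2aV)^N\le e^{2V}$. By Fubini's theorem,
$$\int_{Y_F^t}g\le\int g^*(y)\,\frac{\operatorname{vol}(Y_F^t\cap\mathbb B(y,a))}{\operatorname{vol}\mathbb B(y,a)}\,dy\le e^{2V}\theta=O(d^{-2\gamma K}).$$
There are at most $d^n$ sets $F$, so whp the point lies in no $Y_F^t$. Every perturbation in the statement has Euclidean length at most $t$. ∎

**Lemma 5.** *There is a constant $C_1$ such that, with $s=\lceil C_1\log^2d\rceil$, the following holds whp for all $0\le j\le d-\Delta$, all $\tau>0$ and all responses $z$. If $|z_l|\ge\tau$ for at least $s$ indices $l>j+\Delta$, then $|z_l|>d^D\tau$ for at least $Dp^{-1}\log d$ indices $l>j$.*

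*Proof.* For a vector $w$, define $M(w)=\sum_i\min(w_i^2,1)$.

*Step 1: constants.* Since $\mu$ is symmetric and has a density, its characteristic function $\hat\mu$ is real and satisfies $1-\hat\mu(x)\ge c_0\min(x^2,1)$ for some $c_0>0$. Let $y=\sum_la_lw_l$, where $w$ is fixed and the $a_l$ are independent with law $(1-p)\delta_0+p\mu$. Then
$$\mathbb E\cos y=\prod_l\big(1-p(1-\hat\mu(w_l))\big)\le e^{-c_0pM(w)}.$$
As $\min(y^2,1)\ge(1-\cos y)/2$, there is $c_1>0$, depending only on $\mu$, with
$$\mathbb E\min(y^2,1)\ge c_1p\min(M(w),1/p). \tag{6}$$

Put $\kappa=c_1/(800B^2)$ and
$$R_1=\Big\lceil\frac{\log d}{\log(1+\kappa)}\Big\rceil,\quad R_2=\Big\lceil\frac{2(D+1)\log d}{\log(1+\kappa)}\Big\rceil,\quad R_3=\Big\lceil\frac{2D\log d}{\kappa}\Big\rceil.$$
Let $h=\lfloor\Delta/(R_1+R_2+R_3)\rfloor$, so that $ph\asymp K/\log d$. Choose $C_1$ so that
$$m_0:=c_1phs/2\ge176K\log d.$$
By (1), $s\le1/p$.

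We claim that whp, for all $h\le t\le d$ and all responses $z$, with $U=(t,d]$ and $J=(t-h,t]$,
$$M(z_U)\ge s\quad\Longrightarrow\quad M(z_J)\ge\kappa\min(M(z_U),1/p). \tag{7}$$
To prove this, put $y_i=\sum_{l\in U}A_{li}z_l$ for $i\in J$. We bound $M(y)$ from both sides.

*Step 2: lower bound.* Fix $t$ and condition on $A_{UU}$. The columns of $A_{UJ}$ are independent and identically distributed. Let $\psi(x)=\lfloor d\min(x^2,1)\rfloor/d$ and $\Sigma=\sum_{i\in J}\psi(y_i)$, so that $\Sigma\le M(y)$. Let $m=\mathbb E\Sigma$, with $z_U$ held fixed. If $M(z_U)\ge s$, then (6) gives
$$m\ge c_1ph\min(M(z_U),1/p)-1\ge\tfrac12c_1ph\min(M(z_U),1/p)\ge m_0 .$$

We use symmetrization [17] to bound the probability that some such $z_U$ has $\Sigma\le m/8$. Let $\Sigma'$ be the same sum for an independent copy of $A_{UJ}$. Its variance is at most $m$, so for each $z_U$ we have $\Sigma'\ge m/2$ with probability at least $1/2$. The probability in question is therefore at most twice the probability that some $z_U$ satisfies
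$$\Sigma'-\Sigma\ge\tfrac12(\Sigma'+\Sigma),\qquad\Sigma'+\Sigma\ge m_0/2. \tag{8}$$

Condition on both sets of columns. The $2h$ values of $\psi$ are determined by the signs of at most $4hd\le d^3$ affine functions of $z_U$. By the counting fact, they form at most $d^{10K}$ patterns.

Now swap each column with its copy independently with probability $1/2$, which preserves the joint law. We have $(a-b)^2\le a+b$ for $a,b\in[0,1]$. So for each pattern, Hoeffding's inequality bounds the probability of (8) by $e^{-m_0/16}\le d^{-11K}$.

A union bound over patterns and over $t$ shows that whp, whenever $M(z_U)\ge s$,
$$M(y)\ge\tfrac1{16}c_1ph\min(M(z_U),1/p). \tag{9}$$

*Step 3: upper bound.* We use [18, Corollary 3.12]. Consider a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by $B$. If the variances in each row sum to at most $v$, its norm exceeds $3\sqrt v+x$ with probability at most $Ne^{-x^2/(CB^2)}$, where $C$ is absolute.

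Apply this to the symmetric dilation of $A_{JJ}$, with $v=B^2ph$ and $x=B\sqrt{ph}$. Since $ph\gg\log d$, whp $\|I-A_{JJ}\|\le5B\sqrt{ph}$ for all intervals $J$ of length $h$. By Chernoff's bound, whp no vertex has more than $2ph$ parents in any such interval.

By (4), $y=(I-A_{JJ})^\top z_J-c_J$. Write $z_J=z'+z''$, where $z'$ keeps the entries exceeding $1$ in absolute value. The vector $(I-A_{JJ})^\top z'-c_J$ has at most $(1+2ph)|\operatorname{supp}z'|+2K$ nonzero coordinates, and each contributes at most $1$ to $M(y)$. On the other coordinates, $y$ equals $(I-A_{JJ})^\top z''$. Hence
$$M(y)\le2K+(1+2ph)|\operatorname{supp}z'|+25B^2ph\|z''\|_2^2\le2K+25B^2ph\,M(z_J).$$
The term $2K$ is at most half the right side of (9). This proves (7).

*Step 4: iteration.* Scale $z$ so that $\tau=1$, and start with $U=(j+\Delta,d]$. Apply (7) to successive intervals of length $h$, adding each to $U$ afterwards. All $R_1+R_2+R_3$ intervals lie in $(j,j+\Delta]$.

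While $M(z_U)<1/p$, each interval multiplies $M(z_U)$ by at least $1+\kappa$. So after $R_1$ intervals, $M(z_U)\ge1/p$.

Suppose next that $M(z_U/a)\ge1/p$ for some $a>0$. By (7), $M(z_{U\cup J}/a)\ge(1+\kappa)/p$, and therefore
$$M\big(z_{U\cup J}/(a\sqrt{1+\kappa})\big)\ge1/p.$$
After $R_2$ more intervals, we thus have $M(z_U/d^{D+1})\ge1/p$.

Each of the last $R_3$ intervals then has $M(z_J/d^{D+1})\ge\kappa/p$. The entries with $|z_i|\le d^D$ contribute at most $1/d$ to this sum. So each of these intervals has at least $\kappa/(2p)$ larger entries, for a total of at least $Dp^{-1}\log d$. ∎

**Lemma 6.** *Whp, the following holds for all $j$, all $\tau>0$ and all responses $z$. If $S=\{l>j:|z_l|>\tau\}$ has at least $Dp^{-1}\log d$ elements, then fewer than $p\Delta$ vertices $i\le j$ have no child in $S$.*

*Proof.* Scale so that $\tau=1$. Fix $j$ and condition on the block of $A$ indexed by $(j,d]$. By the counting fact, at most $d^{10K}$ sets $S$ can occur. For one of the stated size, the vertices $i\le j$ independently have no child in $S$ with probability $(1-p)^{|S|}\le d^{-D}$. The probability that $\lceil p\Delta\rceil$ of them have none is at most $d^{-(D-1)\delta K}\le d^{-11K}$. Sum over $S$ and $j$. ∎

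### B. Proof of Lemma 1

Let $G=(I-A)^{-1}$. Each row of $G$ is a response, and
$$G_{km}=\mathbb 1\{k=m\}+\sum_{l>m}G_{kl}A_{lm}.$$
The entries $G_{kl}$ in this sum do not depend on column $m$ of $A$. For an edge $m\to l$, condition on everything except its weight. Since that weight has density at most $V$, the inequality
$$|G_{km}|\ge d^{-4}|G_{kl}| \tag{10}$$
fails with probability at most $2Vd^{-4}$. So whp, (10) holds for all $k$ and all edges $m\to l$.

Fix $k$ and $l>3\Delta+1$ with $G_{kl}\neq0$, and put $j=l-3\Delta-1$. By Lemma 3, $l$ has at least $p\Delta\ge s$ parents in $[l-2\Delta,l)$. By (10) and Lemma 5, the set
$$S=\{m>j:|G_{km}|>d^{D-4}|G_{kl}|\}$$
has at least $Dp^{-1}\log d$ elements.

This set depends only on the block of $A$ indexed by $(j,d]$. Thus, for each $i\le j$, the probability that $S$ is this large and contains no child of $i$ is at most $d^{-D}$. Take a union bound over $i,k,l$, and use (10) again. Since $D\ge10$, we find that whp
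$$|G_{ki}|\ge d^2|G_{kl}|\qquad\text{for all $k$ and all $i<l-3\Delta$}.$$

The law of $A$ is unchanged by transposing it and reversing the indices. Hence, whp, we also have $|G_{ki}|\ge d^2|G_{li}|$ for all $i$ and all $k>l+3\Delta$. For such $k$ and $l$, the rows of $G$ satisfy $\|G_k\|_2\ge d^2\|G_l\|_2$.

Each ratio $\|x_k\|_2^2/\|G_k\|_2^2$ is $\chi^2_n$, and whp all these ratios lie in $[n/2,2n]$. So $\|x_k\|_2>\|x_l\|_2$ whenever $k>l+3\Delta$, which gives $|r(k)-k|\le3\Delta$. Applying this conclusion with $\delta/4$ in place of $\delta$ proves the lemma. ∎

### C. Proof of Lemma 2

Work on the events of Lemmas 3–6. Let $c$ satisfy (3), and let $z$ be the response with $(I-A)^\top z=c$. Put
$$T_0=\{l>j+\Delta:|z_l|\ge d^{-8}\}.$$

*Step 1: $|T_0|<s$.* Suppose otherwise. By Lemma 5, the set $S=\{l>j:|z_l|>d^{D-8}\}$ has at least $Dp^{-1}\log d$ elements. By Lemma 6, fewer than $p\Delta$ vertices $i\le j$ lack a child in $S$.

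For each $i\le j$ that has a child in $S$, choose one such child $l$ and set
$$\tilde A_{li}=A_{li}+c_i/z_l .$$
Leave the other entries unchanged. Next choose any $l\in S$, and subtract $(W^\top z)/z_l$ from row $l$ of $W$ to obtain $\tilde W$. Then $\tilde W^\top z=0$. By (3) and (4), no entry of $A$ or $W$ has changed by more than $d^{9-D}\le d^{-D_0}$.

Let $\tilde c=(I-\tilde A)^\top z$, which is nonzero because $z$ is. It agrees with $c$ on $(j,d]$ and vanishes at every $i\le j$ with a child in $S$. So it has at most $n-p\Delta$ nonzero entries. But $\tilde X^\top\tilde c=\tilde W^\top z=0$, contradicting Lemma 4.

*Step 2: counting the rows.* Put
$$J=(j+\Delta,j+11\Delta],\qquad T=\{l>j+11\Delta:|z_l|\ge d^{-5}\}\subset T_0 .$$
Call a parent $i\in J$ of $l\in T$ *private* if it is neither in $T_0$ nor a parent of another member of $T_0$. By Lemma 3, the number of private parents of $l$ is at least
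$$9p\Delta-s-6s(pK+\log d)\ge8p\Delta .$$
Here we used $sp\to0$ and $s\log d=o(K)$, which follow from (1).

At a private parent, (4) gives $|c_i|\ge\beta d^{-5}-Bd^{-7}>0$. Different members of $T$ have disjoint sets of private parents, so $|F\cap J|\ge8p\Delta|T|$.

Finally, let $i>j+11\Delta$. In the sum $c_i=\sum_{l\ge i}z_l(I-A)_{li}$, the terms with $l\notin T$ total at most $Bd^{-4}\le d^{-3}$ in absolute value. ∎

### D. Proof of Theorem 2

Work on the events of Lemmas 1–3, and assume that all entries of $W$ are at most $d$ in absolute value. These hold together whp.

*No false edges.* The true set $\mathcal Z(k)$ satisfies (a) and (b) by Lemmas 1 and 3, and it satisfies (c) with the true weights. As long as every list contains its true set, $i\in\hat{\mathcal Z}(k)$ implies $i\in\mathcal Z(k)$, and hence $k\notin\mathcal Z(i)$. So step 3 never deletes a true set, and $\hat{\mathcal Z}(k)\subset\mathcal Z(k)$ at termination.

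*Each listed set matches one row.* Let $k>11\Delta$ and $\mathcal C\in\mathcal L(k)$. Put $c=e_k-\sum_{i\in\mathcal C}a_ie_i$, with the coefficients from (c). By (a), (b) and Lemma 1, its support $F$ lies in $[1,k+4\Delta]$, and
$$|F\cap J|\le p(|J|+5\Delta)+1\qquad\text{for every interval }J .$$
Let $j=\max(0,k-H+12\Delta)$, so that $j+11\Delta=t_k<k$. Then $|F|\le2K$ and
$$|F\cap(j,d]|\le p(H-3\Delta)+1\le n-2p\Delta .$$
So Lemma 2 applies, and it gives $|T|\le(15p\Delta+1)/(8p\Delta)<2$.

Since $c_k=1$, we must have $T=\{l\}$ with $|z_l|\ge1/(2B)$. All nonzero entries of $c$ and of $z_l(I-A)_{l\cdot}$ are at least $\beta/(2B)$ in absolute value. The two vectors differ by at most $d^{-3}$ on $(t_k,d]$, so their supports agree there:
$$(\{k\}\cup\mathcal C)\cap(t_k,d]=(\{l\}\cup\mathcal Z(l))\cap(t_k,d]. \tag{11}$$

*Every surviving set has $l=k$.* Suppose not, and take the largest $k>11\Delta$ with a surviving set $\mathcal C$ for which $l\ne k$. Both $k$ and $l$ exceed $t_k$, so (11) gives $k\in\mathcal Z(l)$ and $l\in\mathcal C$. Thus $k<l\le k+4\Delta$. Since $H>27\Delta$, we also have $k>t_l$.

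By the maximality of $k$, every surviving set of $\mathcal L(l)$ agrees with $\mathcal Z(l)$ on $(t_l,d]$. Hence $k\in\hat{\mathcal Z}(l)$, and step 3 would have deleted $\mathcal C$. This is a contradiction. It now follows from (11) that $\hat{\mathcal Z}(k)\supset\mathcal Z(k)\cap(t_k,d]$.

*Error rates.* By Lemma 1, a resolved pair $i<k$ has $i>t_k$, so it is decided correctly. Every unresolved pair $i<k$ belongs to the deterministic set
$$\{i\le13\Delta\}\cup\{k-i\ge H-27\Delta\}.$$
This set contains at most a fraction $u+80\delta+o(1)$ of all pairs.

The failure event contributes $o(1)$ to $\epsilon^+$. It also contributes $o(1)$ to $\epsilon^-$, by Cauchy–Schwarz, because the number of edges divided by its mean has bounded second moment. Therefore
$$\epsilon^+\le\rho(u+80\delta)+o(1),\qquad\epsilon^-\le(1-\rho)(u+80\delta)+o(1).$$
Since $\rho=\min(1,\epsilon/\bar u)$ and $\bar u\to u+81\delta$, both claims follow. ∎

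### E. Proof of Proposition 1

A density of bounded variation is bounded below by a positive constant on some interval. So we can write $\mu=\eta\mu_1+(1-\eta)\mu_2$, where $\eta>0$ and $\mu_1$ has a continuously differentiable density with finite Fisher information $\mathcal I$. A squared-cosine bump will do. Generate the weights from this mixture, and call a parent *smooth* if its weight comes from $\mu_1$.

Fix $k>H$ and put $j=k-H$. All $o(\cdot)$ terms below are uniform in $k$ and in $i\le j$. Define
$$\mathcal Z_1=\mathcal Z(k)\cap(j+11\Delta,k),\qquad\mathcal Z_2=\{\text{smooth parents of $k$ in }[1,j]\}.$$

*Step 1: recent parents need only small coefficients.* Consider all $c$ with $X^\top c=0$ whose support $F$ satisfies
$$F\subset[1,j]\cup(j+11\Delta,k),\qquad|F|\le2K,\qquad|F\cap(j,d]|\le n-2p\Delta .$$
Let $\mathcal E$ be the event that every such $c$ obeys
$$\max_{l>j}|c_l|\le d^{-3}\max_{l\le j}|c_l|. \tag{12}$$
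This event depends only on $x_1,\dots,x_{k-1}$. It holds whp, because Lemma 2 applied to $c/\|c\|_\infty$ gives $T=\emptyset$.

By Lemma 3, whp $n-13p\Delta\le|\mathcal Z_1|\le n-10p\Delta$ and $|\mathcal Z(k)|+1\le2K$. In that case, (12) shows that the vectors $x_l$, $l\in\mathcal Z_1$, are independent. Their span $L$ therefore satisfies
$$\mathbb E[n-\dim L]\le13p\Delta+o(n)\le14\delta K. \tag{13}$$

*Step 2: old parents cover the remaining directions.* For $i\le j$, define
$$b_i=\min\Big\{\|g\|_2^2:\ x_i-\sum_{l\in\mathcal Z_2\setminus\{i\}}g_lx_l\in L\Big\},\qquad\ell_i=\frac{b_i}{1+b_i},$$
with $\ell_i=1$ if no such $g$ exists.

Let $Y$ be the matrix whose columns are the projections of the $x_l$, $l\in\mathcal Z_2$, onto $L^\perp$. For $i\in\mathcal Z_2$, the $i$th diagonal entry of the orthogonal projector onto the row space of $Y$ equals
$$\min\{\|w\|_2^2:Yw=Ye_i\}=\min_{a\in\mathbb R}\big(a^2+(1-a)^2b_i\big)=\ell_i .$$
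Taking the trace gives $\sum_{i\in\mathcal Z_2}\ell_i\le n-\dim L$.

The variable $\ell_i$ is independent of the event $\{i\in\mathcal Z_2\}$, which has probability $\eta p$. So (13) yields
$$\sum_{i\le j}\mathbb E\ell_i\le14\delta d/\eta. \tag{14}$$

*Step 3: hiding an edge.* Fix $i\le j$. Reveal $x_1,\dots,x_{k-1}$, the sets $\mathcal Z_1$ and $\mathcal Z_2\setminus\{i\}$, the noise at vertex $k$, and all weights $A_{kl}$ with $l\notin\mathcal Z_1\cup\mathcal Z_2\cup\{i\}$. This information is independent of $A_{ki}$. The rows after $k$ are generated from $x_1,\dots,x_k$ by a kernel that does not involve $A_{ki}$. Hence $v_{i,k}$ is at most the expected total variation distance between the two conditional laws of $x_k$.

With probability $1-o(1)$, the revealed information satisfies $\mathcal E$, $|\mathcal Z_1|\le n-2p\Delta$ and $|\mathcal Z_1\cup\mathcal Z_2\cup\{i\}|\le2K$. Suppose also that $\ell_i\le1/2$. By the definition of $b_i$ and by (12),
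$$x_i=\sum_{l\in\mathcal Z_1}f_lx_l+\sum_{l\in\mathcal Z_2\setminus\{i\}}g_lx_l,\qquad\|g\|_2^2\le2\ell_i\le1,\qquad\|f\|_1\le d^{-2}.$$
Thus changing $A_{ki}$ from $0$ to $a$ has the same effect on $x_k$ as shifting the other unrevealed weights by $(af,ag)$.

Those weights are independent, with law $\mu$ on $\mathcal Z_1$ and law $\mu_1$ on $\mathcal Z_2\setminus\{i\}$. The first shift changes their law by at most $V|a|\|f\|_1$ in total variation. For the second, the derivative of the product density in direction $g$ has $L^1$ norm at most $\sqrt{\mathcal I}\|g\|_2$, by Cauchy–Schwarz. So that shift costs at most $|a|\sqrt{\mathcal I}\|g\|_2$.

Average over $a\sim\mu$, and use the trivial bound $1\le\sqrt{2\ell_i}$ when $\ell_i>1/2$. This gives
$$v_{i,k}\le C\,\mathbb E\sqrt{\ell_i}+o(1),$$
where $C$ depends only on $\mu$. By (14) and Cauchy–Schwarz,
$$\sum_{k-i\ge H}v_{i,k}\le Cd^2\sqrt{14\delta/\eta}+o(d^2).$$
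The left side does not depend on $\delta$, so it is $o(d^2)$.

For any test of the pair $(i,k)$, the two error probabilities sum to at least $1-v_{i,k}$. Every pair has prior edge probability $p$, so
$$\epsilon^++\epsilon^-\ge\binom d2^{-1}\sum_{k-i\ge H}(1-v_{i,k})=u-o(1).\qquad∎$$

### F. Proof of Corollary 1

Both $P$ and $Q$ have positive densities. Put $\Lambda=dP/dQ$. For $x>0$, the minimization of $\epsilon^++x\epsilon^-$ separates over pairs of labels. Hence
$$\mathbb E_Q\min(\Lambda,x)=\inf_{0<\epsilon<1}\big(\epsilon+x\,\epsilon^-_*(\epsilon)\big).$$
By Theorem 1 and the monotonicity of $\epsilon^-_*$, the right side tends to $u\min(1,x)$.

The left side is concave in $x$, with right derivative $Q(\Lambda>x)$. So $Q(\Lambda>x)$ tends to $u$ for $x<1$ and to $0$ for $x>1$. That is, under $Q$, the variable $\Lambda$ converges in law to a Bernoulli variable with mean $u$.

For $m=0,1,2$, the function $x^\lambda(\log x)^m$ extends continuously to $0$ and is $o(x)$ at infinity. Since $\mathbb E_Q\Lambda=1$, its values at $\Lambda$ are uniformly integrable. Therefore $\mathbb E_Q\Lambda^\lambda\to u$, and $\mathbb E_Q[\Lambda^\lambda(\log\Lambda)^m]\to0$ for $m=1,2$. As $u>0$, these give the three stated limits. ∎
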